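# Scheduling by Common Upper Bounds on Conflict Graphs: Exact Throughput Guarantees and Delay Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ users with independent Bernoulli arrivals of unknown rates, whose transmissions are constrained by a conflict graph. After each slot, everyone learns which of the scheduled users transmitted. On the collision channel, the CIMA protocol of Ouyang and Teneketzis achieves full throughput and linear delay by serving the user with the largest commonly known upper bound on its queue. We ask whether these bounds can replace queue lengths in max-weight scheduling on other graphs.

For max-weight scheduling with lexicographic tie-breaking, we prove the following. (i) If a bound $b$ is given weight $b^\alpha$, $\alpha>0$, the fraction of the throughput region guaranteed on all graphs is exactly $1/(1+\alpha)$. In particular, the plain rule guarantees one half. (ii) At any fixed positive load below this fraction, the worst-case delay is of order $N^{\max(1,1/\alpha)}$. Logarithmic weights give full throughput, but their worst-case delay is at least exponential in $N$. (iii) A variant in which users withhold recent packets has delay at most $100N/(1-\rho)^2$ on every graph, at every load $\rho<1$.

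## I. Introduction

Users that share a medium must agree on who transmits, although none of them sees the queues of the others. For the collision channel, Ouyang and Teneketzis [1] found a simple way to reach this agreement. From the channel feedback, all users compute the same upper bound on each queue, and the user with the largest bound is served. Their protocol, CIMA, needs no traffic statistics and achieves full throughput with delay linear in the number of users.

CIMA is the longest-queue rule with common upper bounds in place of queue lengths. When several users can transmit together, the standard extension of the longest-queue rule is max-weight scheduling. We ask whether the same substitution works there.

In general it does not, and we determine the loss exactly. A common upper bound follows a sawtooth: it rises until the queue is found empty, and then collapses. Under the weight $b^\alpha$, the average of such a sawtooth is $1/(1+\alpha)$ times its peak. A small set of users that peak together can therefore outweigh a set almost $1+\alpha$ times as large whose members are out of phase. We prove that this situation can arise from empty queues and persist forever, and that nothing worse can happen.

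### Related Work

Max-weight scheduling with true queue lengths is throughput optimal [2]. This remains so for power weights and other weight functions [3], [4], for suitably delayed queue information [3], and for head-of-line waiting times [5]. These results do not cover common upper bounds, whose error can be as large as the bound itself. The time since last service, another sawtooth, is used in [6], but together with the true queue length.

Apart from [1], the closest work concerns scheduling with reduced state information. The protocols of [7] are designed for a single shared channel. Those of [8] use the empty or nonempty status of the queues and are throughput optimal for certain path graphs and clusters of cliques. We treat all conflict graphs, and unscheduled users reveal nothing. We know of no earlier analysis of common upper bounds beyond the collision channel.

Guaranteed fractions of the throughput region are a standard measure for greedy scheduling [9]. Slowly growing weights also appear in queue-based random access [10], where aggressive weights can cause instability [11]. The difficulty there is slow switching between schedules, whereas our schedules are exact maximizers in every slot. The instability of max-weight in [12] involves routing, which is absent here.

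We borrow three ideas. Instability through ever longer cycles goes back to [13]. Linear recursions for the visit times of exhaustive polling are classical [14]. Allowing only packets from a commonly known arrival window to transmit comes from first-come first-served splitting [15, Sec. 4.3].

### Contributions of the Paper

For a strictly increasing, unbounded weight function $f$, we show that the guaranteed fraction of the throughput region is
$$\lim_{b\to\infty}\frac{f(0)+\dots+f(b-1)}{b\,f(b)}$$
whenever the limit exists. We also determine the delay exponent of every power weight. In the table, delay is measured at a fixed positive load $\rho$ below the guaranteed fraction.

| Protocol | Guaranteed fraction | Worst-case delay |
|---|---|---|
| weight $b^\alpha$, $\alpha\ge1$ | $1/(1+\alpha)$ | $\Theta(N)$ |
| weight $b^\alpha$, $0<\alpha<1$ | $1/(1+\alpha)$ | $\Theta(N^{1/\alpha})$ |
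| weight $\log(1+b)$ | $1$ | $\Omega(2^N)$ |
| withholding variant | $1$ | at most $100N/(1-\rho)^2$ |

On the collision channel the first three rows are one and the same protocol. This explains why CIMA can have both the throughput of the third row and the delay of the first. On general graphs, all these protocols need network-wide feedback and must find a maximum-weight independent set in each slot. We do not address that computational cost.

### Organization

Section II describes the model and Section III the protocols. Section IV analyzes throughput and delay, and Section V concludes. Technical proofs appear in Appendices A–F.

### Notation

Superscripts index users and subscripts index slots. For a nonnegative process $X_t$ we write
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbf E[X_t].$$
We repeatedly use the following *drift bound*, obtained by summing over $t$. If $V_t\ge0$ is integrable and $\mathbf E[V_{t+1}-V_t]\le C-\mathbf E[X_t]$ for all $t$, then $\langle X\rangle\le C$.

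## II. System Model and Objective

### A. System Model

A *network* consists of users $0,\dots,N-1$ and a family $\mathcal S$ of sets of users that can transmit together. The family contains all singletons and is closed under taking subsets. For a *conflict graph*, $\mathcal S$ is the family of independent sets. The complete graph gives the collision channel.

All queues start empty and evolve as
$$Q^n_{t+1}=Q^n_t-U^n_t+A^n_t .$$
Here $U^n_t\in\{0,1\}$ indicates a transmission, and the $A^n_t$ are independent Bernoulli variables with unknown means $\lambda^n$. We write $A^n[s,t)$ for the number of arrivals to user $n$ in slots $s,\dots,t-1$.

In slot $t$, a set $S_t\in\mathcal S$ determined by past feedback is scheduled. Each of its users either transmits one packet (a *success*) or is *silent*. The feedback $F_t$ reports these outcomes to everyone. On the collision channel, this is the feedback used by CIMA.

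### B. Stability and Throughput Optimality

As in [1], the system is *stable* if, for each $n$, the distributions of $Q^n_t$, $t\ge0$, form a tight family. The *load* is
$$\rho=\min\Big\{\sum_{S\in\mathcal S}x_S:\ x\ge0,\ \sum_{S\ni n}x_S\ge\lambda^n\text{ for all }n\Big\}.$$
The throughput region is $\{\lambda:\rho<1\}$, and a protocol is *throughput optimal* if it is stable throughout this region. We assume $\rho>0$. With $\lambda^{tot}=\sum_n\lambda^n$, the definition gives $\rho\le\lambda^{tot}$ and
$$\sum_n\lambda^ny^n\le\rho\max_{S\in\mathcal S}\sum_{n\in S}y^n\qquad\text{for all }y\ge0. \tag{1}$$

### C. Queueing Delay

Let $Q^{tot}_t=\sum_nQ^n_t$. In accordance with Little's law, we define the delay as $\langle Q^{tot}\rangle/\lambda^{tot}$.

### D. Objective

We seek the throughput and delay that max-weight scheduling on common upper bounds guarantees over all conflict graphs.

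## III. The CIMA Protocols for General Networks

### A. Preliminaries

A packet that arrived in slot $s$ has *age* $t-s\ge1$ in slot $t$. A protocol is specified by two functions on the nonnegative integers:

- a *weight* $f(b)\ge0$ that tends to infinity;
- an integer *threshold* $w(b)$ with $0\le w(b)\le b$.

### B. The Protocols

In CIMA$(f,w)$, every user maintains the vector $B_t$, starting from $B_0=0$. Each slot has three steps.

1. Choose $S_t\in\mathcal S$ maximizing $\sum_{n\in S}f(B^n_t)$, and call the maximum $W_t$. Of two maximizers, prefer the one containing the smallest element of their symmetric difference.
2. Each user $n\in S_t$ transmits its oldest packet if that packet has age greater than $w(B^n_t)$. If it has no such packet, it is silent.
3. Update
$$B^n_{t+1}=\begin{cases}B^n_t+1&\text{if }n\notin S_t,\\ B^n_t&\text{after a success,}\\ w(B^n_t)+1&\text{after a silence.}\end{cases} \tag{2}$$

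We write CIMA$(f)$ when $w\equiv0$. In this case a scheduled user transmits whenever it has a packet, and (2) is the recursion for the common upper bounds in [1, Lemma 2].

Call $f$ *admissible* if it is also strictly increasing. On the collision channel, CIMA$(f)$ is the protocol of [1] for every admissible $f$. The *throughput guarantee* $\gamma(f)$ is the largest $\gamma\in[0,1]$ such that CIMA$(f)$ is stable on every conflict graph whenever $\rho<\gamma$.

## IV. Performance Analysis of the Protocols

### A. Preliminary Results

The first lemma complements the conditional independence result of [1, Lemma 1].

**Lemma 1.** *Under CIMA$(f,w)$, for each $n$ and $t$ there is a random slot $\sigma$ with the following properties.*

1. *$0\le t-\sigma\le B^n_t$, and $\sigma$ is at most the last slot before $t$ in which $n$ was scheduled ($\sigma=0$ if there is none).*
2. *Queue $n$ holds exactly the arrivals of slots $\sigma,\dots,t-1$.*
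3. *Given $F_0,\dots,F_{t-1}$ and $\sigma$, these arrivals are independent Bernoulli$(\lambda^n)$ variables.*

*In particular, $Q^n_t\le B^n_t\le t$ and*
$$\mathbf E[Q^n_t\mid F_0,\dots,F_{t-1}]\le\lambda^nB^n_t. \tag{3}$$

The proof is in Appendix A.

**Lemma 2.** *If $\langle W\rangle<\infty$ under CIMA$(f,w)$, then the system is stable.*

The proof is in Appendix B.

### B. Throughput Performance

For admissible $f$, put $\varphi(0)=f(0)$ and
$$\varphi(b)=\frac1b\sum_{j=0}^{b-1}f(j),\qquad \kappa_-=\liminf_{b\to\infty}\frac{\varphi(b)}{f(b)},\qquad \kappa_+=\limsup_{b\to\infty}\frac{\varphi(b)}{f(b)}.$$

**Theorem 1.** *Let $f$ be admissible.*

*(i) CIMA$(f)$ is stable on every network whenever $\rho<\kappa_-$.*

*(ii) If $\kappa_+<\gamma\le1$, there are a conflict graph and equal arrival rates with $\rho<\gamma$ for which, starting from empty queues, $\liminf_t Q^{tot}_t/t>0$ with positive probability.*

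*Hence $\kappa_-\le\gamma(f)\le\kappa_+$.*

We first construct the graph for part (ii). Choose $\kappa\in(\kappa_+,\gamma)$ and integers $k,m$ with
$$\kappa m+2<k<\gamma m. \tag{4}$$
Then $3\le k<m$. Choose $b_0\ge1$ such that $\varphi(b)\le\kappa f(b)$ for $b\ge b_0$, and an integer $h\ge\max(b_0,2m,20)$. Put
$$p=mh,\qquad R=2kh,\qquad N=mR=2kp.$$
User $n$ has *color* $n\bmod k$, *column* $\lfloor n/k\rfloor$, *block* $\lfloor n/(2k)\rfloor$ and *row* $n\bmod R$. A row consists of $m$ users of one color, in blocks spaced $h$ apart. Each of the $p$ blocks contains two users of each color, which we call *twins*.

Two users are compatible if they are in the same row, or if they have different colors and their blocks are equal or adjacent modulo $p$. All other pairs conflict.

No user outside a row is compatible with two members of that row, because $h\ge3$. Thus every independent set either lies within a row or has users of distinct colors.

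The *leader* of a color is its user with the largest bound, with ties going to the smallest index. While exactly the leaders are scheduled, each color runs its own copy of CIMA on $2p$ users. A *visit* of a color to a block is an interval in which that color serves only the twins of the block, each up to and including its first silence. A *pass* consists of consecutive visits to blocks $0,\dots,p-1$.

**Lemma 3.** *For every integer $L\ge3$, some finite arrival pattern leads CIMA$(f)$ from empty queues to a pass, simultaneous in all colors, with the following properties. Exactly the leaders are scheduled, and every visit lasts $L$ slots and ends with two consecutive silences.*

**Lemma 4.** *There are common arrival rates $\lambda>1/(2p)$, arbitrarily close to $1/(2p)$, for which, with positive probability, CIMA$(f)$ schedules exactly the leaders from some slot onward.*

These lemmas are proved in Appendices D and E, using the criteria of Appendix C.

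*Proof of Theorem 1.* (i) Write $\Delta\varphi(b)=\varphi(b+1)-\varphi(b)$. Since $(b+1)\varphi(b+1)-b\varphi(b)=f(b)$, we have
$$\varphi(b+1)+b\,\Delta\varphi(b)=f(b),\qquad 0\le\Delta\varphi(b)\le\frac{f(b)}{b+1}. \tag{5}$$
Take $V_t=\sum_n\varphi(B^n_t)(Q^n_t+1)$. Dropping indices, the term of user $n$ changes by

- $\varphi(B+1)A+\Delta\varphi(B)(Q+1)$ if it is not scheduled;
- $\varphi(B)(A-1)$ after a success;
- $f(0)(A+1)-\varphi(B)$ after a silence.

Each of these is at most
$$\varphi(B+1)A+\Delta\varphi(B)(Q+1)+f(0)-\varphi(B)\mathbf 1_{\{n\in S_t\}}.$$
By (3), (5) and (1), the drift of $V$ given the past feedback is therefore at most
$$\rho W_t-\sum_{n\in S_t}\varphi(B^n_t)+\sum_n\Delta\varphi(B^n_t)+Nf(0).$$
Fix $\kappa'\in(\rho,\kappa_-)$. There is a constant $C$ such that, for all $b$,
$$\varphi(b)\ge\kappa'f(b)-C,\qquad \Delta\varphi(b)\le\frac{\kappa'-\rho}{2N}f(b)+C.$$
As $f(B^n_t)\le W_t$, the drift is at most $-\frac12(\kappa'-\rho)W_t+N(2C+f(0))$. The drift bound and Lemma 2 give stability.

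(ii) In the graph above, the $R$ rows are independent sets that partition the users. A common rate $\lambda$ therefore has load at most $R\lambda$. Since $R/(2p)=k/m<\gamma$, Lemma 4 supplies such a rate with load below $\gamma$. On the event of that lemma, eventually at most $k$ packets leave per slot. Packets arrive at rate $N\lambda>k$, so the strong law of large numbers completes the proof. ∎

We say that $f$ is *regularly varying with index* $\alpha\ge0$ if $f(\lfloor xb\rfloor)/f(b)\to x^\alpha$ for all $x\in(0,1)$. When $\alpha=0$ it is *slowly varying*.

**Corollary 1.** *If $f$ is admissible and regularly varying with index $\alpha$, then $\gamma(f)=1/(1+\alpha)$. Among such weights, exactly the slowly varying ones are throughput optimal on all conflict graphs.*

*Proof.* By dominated convergence,
$$\frac{\varphi(b)}{f(b)}=\int_0^1\frac{f(\lfloor xb\rfloor)}{f(b)}\,dx\longrightarrow\frac1{1+\alpha}.\qquad∎$$

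**Corollary 2.** *If $\mathcal S$ is the family of independent sets of a matroid, then CIMA$(f)$ is throughput optimal for every admissible $f$.*

*Proof.* After slot $0$ all bounds equal $1$, whatever was scheduled. From then on all weights are positive, so the maximizers are bases. A basis has maximum weight exactly when no single exchange improves it, and this depends only on the order of the bounds. Hence all admissible $f$ give the same queue process. Apply Theorem 1(i) to $f(b)=\log(1+b)$. ∎

**Remark 1.** Corollary 2 contains [1, Theorem 1]. It also covers channels that can carry any fixed number of packets from distinct users at once.

### C. Delay Performance

Let $D_N(f,\rho)$ be the supremum of the delay of CIMA$(f)$ over all $N$-user networks and all arrival rates of load $\rho$.

**Theorem 2.** *Fix $\rho\in(0,1)$.*

*(i) If $f(b)=b^\alpha$ with $\alpha>0$ and $\rho<1/(1+\alpha)$, then $D_N(f,\rho)=\Theta(N^{\max(1,1/\alpha)})$, with constants depending only on $\alpha$ and $\rho$.*

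*(ii) Let $f$ be admissible and $x=\min\{b:f(b)>(N-2)f(1)\}$. If $x\ge3$, then $D_N(f,\rho)\ge x/50$.*

*The lower bounds hold already for conflict graphs.*

*Proof.* The upper bound in (i) is derived in Appendix F.

For the linear lower bound, take the complete graph with all rates equal to $\rho/N$. Different users were last scheduled in different slots. For $t\ge N$, the quantities $t-\sigma$ of Lemma 1 therefore sum to at least $N(N+1)/2$. Hence the delay is at least $(N+1)/2$. The lower bound of order $N^{1/\alpha}$ follows from (ii), because $x>(N-2)^{1/\alpha}$.

For (ii), take a star whose center has rate $\mu=\rho/4$ and whose $N-2$ leaves have rate $0$. Add an isolated user with rate $\rho$. The load is $\rho$, and $\lambda^{tot}=5\mu$.

After slot $0$, the protocol schedules either the center or all the leaves. The center is not scheduled while its bound is at most $x-2$. If its bound is at least $x$ and it is not scheduled, the leaves are reset to $1$, so it is scheduled in the next slot.

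The silences of the center divide time into independent, identically distributed cycles. A cycle has at most $x-1$ slots in which the center is unscheduled with bound below $x$. If the center has $z$ successes in the first $j$ slots of a cycle, it follows that $j\le x+2+2z$. Since successes cannot exceed arrivals, Wald's identity, applied to the truncated cycle length, bounds the mean cycle length by
$$\frac{x+2}{1-2\mu}\le2x+4.$$
In the $i$th slot of a cycle, for $i\le x-1$, the center has mean queue length $\mu i$. The renewal-reward theorem gives
$$\langle Q^{tot}\rangle\ge\frac{\mu x(x-1)}{4x+8}\ge\frac{\mu x}{10}.$$
Dividing by $5\mu$ proves (ii). ∎

**Remark 2.** A slowly varying $f$ satisfies $f(b)=b^{o(1)}$, so $x$ grows faster than any power of $N$. For $f(b)=\log(1+b)$ we have $x=2^{N-2}$. Thus no admissible, regularly varying weight gives both full throughput and polynomial delay on all graphs.

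Both properties can be recovered by letting a silence lower the bound only part of the way.

**Theorem 3.** *Let $f(b)=w(b)=\max\big(0,\,b-\lceil\sqrt{Nb}\,\rceil\big)$. On every network with $\rho<1$, CIMA$(f,w)$ is stable and has delay at most $100N/(1-\rho)^2$.*

*Proof.* Put $\epsilon=1-\rho$, $G(b)=b^{3/2}/\sqrt N$ and $\Delta G(b)=G(b+1)-G(b)$. Let $H^n_t$ be the sum of the ages of the packets of user $n$, and take $V_t=\sum_n\big(H^n_t+G(B^n_t)\big)$.

If $w=w(b)>0$, convexity gives
$$G(b+1)-G(w+1)\ge G(b)-G(w)\ge\sqrt{b/N}\,(b-w)\ge b\ge w.$$
The inequality $G(b+1)-G(w+1)\ge w$ is trivial when $w=0$. It accounts for a silence, while a success removes a packet of age greater than $w$. In every case, the term of user $n$ changes by at most
$$Q+A+\Delta G(B)-w(B)\mathbf 1_{\{n\in S_t\}}.$$
By (3), the conditional drift of $V$ is at most
$$\sum_n\lambda^n(B^n_t+1)+\sum_n\Delta G(B^n_t)-W_t.$$

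For $\delta>0$ we have $b\le w(b)+\sqrt{Nb}+1\le w(b)+\delta b+N/(4\delta)+1$. Taking $\delta=\epsilon/2$ and using (1),
$$\sum_n\lambda^n(B^n_t+1)\le\frac{\rho\,W_t}{1-\epsilon/2}+\frac{4\lambda^{tot}N}{\epsilon}. \tag{6}$$
Taking $\delta=1/2$ gives $B^n_t+1\le2W_t+4N$. Since $\Delta G(b)\le\frac32\sqrt{(b+1)/N}$,
$$\sum_n\Delta G(B^n_t)\le\tfrac32\sqrt{2NW_t}+3N\le\frac{\epsilon W_t}4+\frac{8N}\epsilon.$$
Now $\rho/(1-\epsilon/2)\le1-\epsilon/2$, so the drift is at most $-\epsilon W_t/4+(4\lambda^{tot}+8)N/\epsilon$. Therefore $\langle W\rangle\le(16\lambda^{tot}+32)N/\epsilon^2$, and Lemma 2 gives stability. Finally, (3), (6) and $\rho\le\min(1,\lambda^{tot})$ yield
$$\langle Q^{tot}\rangle\le2\rho\langle W\rangle+\frac{4\lambda^{tot}N}\epsilon\le\frac{100\,\lambda^{tot}N}{\epsilon^2}.\qquad∎$$

## V. Conclusion

On the collision channel, and on any matroid, only the order of the common upper bounds matters. On a general conflict graph their magnitudes matter too, and full throughput and linear delay come apart. With power weights, guaranteeing a fraction $\gamma\in[1/2,1)$ of the throughput region costs a worst-case delay of order $N^{\gamma/(1-\gamma)}$. Signaling by withholding recent packets removes this tradeoff without additional feedback or common state.

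Our unstable graphs are large. The exact guarantee for particular families, such as input-queued switches, remains open. So does the question whether the factor $(1-\rho)^{-2}$ in Theorem 3 can be reduced to $(1-\rho)^{-1}$ within this class of protocols.

## Appendix A

*Proof of Lemma 1.* Fix a feedback history of positive probability for slots $0,\dots,t-1$. It determines the bounds and the schedules.

Scan the arrival sequence of each user $n$ in increasing order of slots, as follows. At each slot $u<t$ in which the history schedules $n$, resume the scan. Stop as soon as an arrival is found or all slots before $u-w(B^n_u)$ have been scanned. Let $\sigma$ be the first unscanned slot at the end.

As long as the actual feedback agrees with the history, the queue consists of the unscanned arrivals, and the user transmits exactly when its scan finds an arrival. So the history occurs if and only if the scans of all users have the outcomes it prescribes.

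For user $n$, this requirement together with $\sigma=s$ depends only on $A^n_0,\dots,A^n_{s-1}$. The requirements on the other users do not involve $A^n$. This proves properties 2 and 3.

The scan at slot $u$ reads only slots before $u$, which gives the upper bound on $\sigma$. A success advances the first unscanned slot by at least one, and a silence leaves it at or beyond $u-w(B^n_u)$. Induction with (2) now gives $t-\sigma\le B^n_t$. ∎

## Appendix B

*Proof of Lemma 2.* The bounds and the packet ages form a countable, time-homogeneous Markov chain $Y_t$. The ages at user $n$ are distinct and at most $B^n_t$, and $f(B^n_t)\le W_t$. Hence each set $\{W\le c\}$ is finite. By Markov's inequality, its long-run average probability is at least $1-\langle W\rangle/c$.

A state that is not positive recurrent has long-run average probability zero. The positive recurrent states form a closed set, so the probability that $Y_t$ lies in this set increases to $1$.

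Thus, with probability as close to $1$ as desired, the chain lies at some fixed time in a fixed finite set of positive recurrent states. From such a state $z$, the $t$-step distribution is at most $\pi(\cdot)/\pi(z)$ for all $t$, where $\pi$ is the stationary distribution of the class of $z$. Tightness follows. ∎

## Appendix C

This appendix and the next two concern the graph of Section IV-B.

**Lemma 5.** *In a given slot, let $b$ be the smallest bound of a leader. Suppose that*

*(a) the leaders lie in one block or in two adjacent blocks;*

*(b) $b\ge b_0$, and in every row the $i$th smallest bound is at most $(i+1)b/m$ for $1\le i\le m-1$.*

*Then CIMA$(f)$ schedules exactly the leaders.*

*Proof.* By (a), the leaders form an independent set. The heaviest user of a row weighs no more than the leader of its color. By (b) and (4), the rest of the row weighs at most
$$\sum_{j=2}^{m}f(\lfloor jb/m\rfloor)\le\frac mb\int_0^bf(\lfloor x\rfloor)\,dx+f(b)\le(\kappa m+1)f(b)<(k-1)f(b).$$
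So every row is lighter than the set of leaders. Among sets with distinct colors, the leaders have maximum weight and win all ties. ∎

**Lemma 6.** *Consider a trajectory in which the leaders are served and each color visits the blocks in cyclic order. Suppose that, in a given slot, some $\tau\ge2h$ has the following properties for every color. The present visit and the $p$ preceding visits last at most $\tau/10$ slots each. Any $h$ consecutive visits among the $p$ preceding ones last between $\tau$ and $(1+\frac1{2m})\tau$ slots in total. Then condition (b) holds in that slot.*

*Proof.* In each color, the twins of the next block have not been served during the last $p-2$ completed visits. Hence $b\ge m\tau-\tau/5\ge b_0$.

For $i\le m-1$, exactly $i$ users of a row lie in the blocks of the last $ih$ completed visits of its color. They were silent in those visits, so their bounds are at most
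$$i\Big(1+\frac1{2m}\Big)\tau+\frac\tau{10}\le(i+0.6)\tau.$$
On the other hand, $(i+1)b/m\ge(i+0.8)\tau$. ∎

We will also use the *pointer* $t-B^n_t$ of user $n$. It stays fixed when the user is not scheduled, rises by one after a success, and becomes $t$ after a silence in slot $t$. The leader of a color has the smallest pointer in that color.

## Appendix D

*Proof of Lemma 3.* After slot $0$, we can prescribe the outcome of every scheduled user. Indeed, $S_t$ does not depend on the arrivals of slot $t-1$, so we give a packet in slot $t-1$ to exactly those users that are to succeed in slot $t$. We prescribe outcomes in four stages.

*Stage 1: raising all bounds.* Let every scheduled user succeed. In slot $1$ all bounds are equal. Since $m>k$, rows $0,\dots,R-1$ are then scheduled in order, after which the bounds are equal again and larger by $R-1$. Repeat until their common value $T$ satisfies
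$$f(T)>mf(N). \tag{7}$$
From now on, call a user *old* until its next silence and *young* afterwards.

*Stage 2: spreading out each row.* This stage lasts $M=(m-k+1)R$ slots, numbered $n=0,\dots,M-1$. We claim that row $n\bmod R$ is scheduled in slot $n$. We let user $n$ be silent and the rest of its row succeed.

To verify the claim inductively, write $n=uR+j$ with $0\le j<R$. Each of the rows $j,\dots,R-1$ has $m-u\ge k$ old users, all with the largest bound in the network. Each earlier row has one old user fewer, and young users have bounds at most $N$. By (7), row $j$ is heavier than every earlier row. It is also heavier than every set of at most $k$ users.

Each young user of row $j$ was silent before the corresponding user of any later row, and has had equally many successes since. So row $j$ is at least as heavy as every later row, and it wins ties. This proves the claim.

*Stage 3: switching to columns.* Let every scheduled user be silent. We claim that the columns are scheduled cyclically, starting from column $M/k$.

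The old users are now $M,\dots,N-1$. They have equal bounds, and each row contains only $k-1$ of them. During the first $(N-M)/k$ slots, young bounds remain at most $N$. By (7), every maximizer then consists of $k$ old users, and the tie rule selects the first old column.

Now suppose the claim has held for $s$ slots and no old user remains. Rank the users $1,\dots,N$ in cyclically decreasing order of index, starting from the last user of the column just served. The user of rank $x$ has bound
$$\lceil x/k\rceil\quad\text{if }x\le ks,\qquad x-(k-1)s-\Big\lfloor\frac{x-ks-1}R\Big\rfloor\quad\text{if }x>ks.$$
The floor counts its successes in Stage 2 after its silence. Within a color the bound increases strictly with rank, so the leaders form the next column. This gives (a).

The bound is within $m$ of $\psi(x)=\max\big(x/k,\ x-(k-1)s\big)$. The function $\psi$ is increasing, convex and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(N)\ge2mh$. Hence
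$$b\ge\psi(N)-2m\ge2m(h-1)\ge b_0.$$
The $i$th smallest rank in a row is at most $iN/m$. The corresponding bound is thus at most
$$\frac im\psi(N)+m\le\frac{ib}m+3m\le\frac{(i+1)b}m,$$
because $b/m\ge2(h-1)\ge3m$. So (b) holds, and Lemma 5 continues the induction.

End the stage after a complete sweep of columns $0,\dots,2p-1$. In each color, this sweep is a pass with visits of length $2$. Call it pass number $2h$.

*Stage 4: lengthening the visits.* For $\nu=2h+1,\dots,Lh$, let the visit to block $\ell$ in pass $\nu$ have length
$$d=\Big\lfloor\frac{\nu+(\ell\bmod h)}h\Big\rfloor$$
in every color. It is to consist of $d-2$ successes followed by two silences. The same formula describes pass $2h$.

We first check that serving the leaders produces these visits. At the start of a visit the twins have pointers $x$ and $x+1$. The next smallest pointer in the color is $x+d'$, where $d'$ is the length of the previous visit to the next block. Lengths in two successive passes differ by at most one, so $d'\ge\max(2,d-1)$. Each success raises the smaller of the twins' pointers. After $d-2$ successes the larger one is $x+\lfloor d/2\rfloor<x+d'$, as required.

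Next, the protocol does schedule the leaders. All colors are in the same block, which gives (a). We have $\sum_{i=0}^{h-1}\lfloor(\nu+i)/h\rfloor=\nu$, so any $h$ consecutive visits within passes $\nu-1$ and $\nu$ last between $\nu-1$ and $\nu$ slots. Each lasts at most $\nu/h+1\le(\nu-1)/10$ slots. Lemma 6 with $\tau=\nu-1$ gives (b).

Pass $Lh$ is the required pass. ∎

## Appendix E

*Proof of Lemma 4.* Put $\eta=1/(8m)$ and take any $r>1$ with $r^{2p+1}\le1+\eta$. Define $\theta$ and $\lambda$ by
$$\theta=\frac{2\lambda}{1-2\lambda}=\frac1{r^{-1}+\dots+r^{-(p-1)}}.$$
Then $1/(2p)<\lambda<1/4$, and $\lambda\to1/(2p)$ as $r\to1$.

Let $a_j=1$ for $-p<j\le0$, and $a_j=\theta(a_{j-1}+\dots+a_{j-p+1})$ for $j\ge1$. For $j\ge1$, the number $a_jr^{-j}$ is a convex combination of its $p-1$ predecessors. Hence $r^j\le a_j\le r^{j+p}$ for all $j>-p$.

Below, $L$ is large, and constants do not depend on $L$ or $j$.

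*Step 1: an event of positive probability.* Use the pattern constructed for Lemma 3, and shift time so that its final pass ends in slot $0$. Modify the pattern as follows. If a user is silent in slot $s$ of this pass, give it arrivals with $|A^n[s,t)-\lambda(t-s)|\le1$ for $s\le t\le0$. The pass is unaffected, because the user is not served again in it. This finite pattern has positive probability.

From slot $0$ onward, require
$$|A^n[0,t)-\lambda t|\le(L+t)^{2/3}\qquad\text{for all }n\text{ and }t\ge0.$$
By Hoeffding's inequality, this fails with probability at most $2N\sum_{t\ge1}e^{-2(L+t)^{1/3}}$, which is less than $1$ for large $L$. We work on the intersection of these two independent events. If user $n$ is silent in slot $s$, in the final pass or later, then
$$|A^n[s,t)-\lambda(t-s)|\le2(L+t)^{2/3}\qquad\text{for }t\ge\max(s,0). \tag{8}$$

*Step 2: one color.* Consider the trajectory in which the leaders are served in every slot after slot $0$. Number the visits of the final pass $-p+1,\dots,0$. For visit $j$, let $e_j$ be its last slot, $d_j$ its length, and $g_j$ the distance between its two silences. Put $u_j=(Lr^j)^{2/3}$.

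We claim that the color keeps visiting the blocks in cyclic order, and that
$$g_j\le C_1u_j,\qquad \xi_j:=|d_j-La_j|\,r^{-j}\le C_2L^{2/3}\sum_{1\le i\le j}r^{-i/3}. \tag{9}$$
We choose $C_1$ first, then $C_2$, and then $L$. For large $L$, (9) implies
$$(1-\eta)Lr^j\le d_j\le(1+\eta)Lr^{j+p}. \tag{10}$$
The claim holds for $j\le0$, where $d_j=L$ and $g_j=1$. Let $j\ge1$ and assume it for all earlier visits.

The twins of the next block have pointers $e_{j-p}-g_{j-p}$ and $e_{j-p}$. Every other pointer in the color is at least
$$e_{j-p}+d_{j-p+1}-g_{j-p+1}. \tag{11}$$
Provisionally serve only these twins, smaller pointer first with ties by index, and drop each after its silence. If this run includes slot $t$, then comparing successes with arrivals in (8) gives
$$t-e_{j-1}-2\le2\lambda(t-e_{j-p}+g_{j-p})+4(L+t)^{2/3}.$$
Using $2\lambda<1/2$, $g_{j-p}\le d_{j-p}$ and (10), we obtain $t=O(Lr^j)$. So the run ends, and throughout it the error in (8) is $O(u_j)$. These constants do not involve $C_1$ or $C_2$. Define $e_j,d_j,g_j$ from this run.

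Let twin 1 be the one that is silent first. Let $s_1,s_2$ be the previous silent slots of the twins, and $z_1,z_2$ their numbers of successes. A silent user has an empty queue, so
$$z_1=\lambda(e_j-g_j-s_1)+O(u_j),\qquad z_2=\lambda(e_j-s_2)+O(u_j). \tag{12}$$
When twin 1 is served for the last time, its pointer $s_1+z_1$ is at most that of twin 2. Twin 2 then has $g_j-1$ further successes. Hence
$$s_2+z_2\ge s_1+z_1+g_j-1.$$
Substituting (12) gives $(1-\lambda)g_j\le(1-\lambda)(s_2-s_1)+O(u_j)$, and so
$$g_j\le g_{j-p}+O(u_j).$$
Since $u_{j-p}=r^{-2p/3}u_j$, the first part of (9) follows for a sufficiently large $C_1$, which we now fix.

Next, (12) gives
$$d_j=z_1+z_2+2=2\lambda(e_j-e_{j-p})+O(u_j). \tag{13}$$
Equivalently, $d_j=\theta(d_{j-1}+\dots+d_{j-p+1})+O(u_j)$. Subtracting the recursion for $La_j$ yields
$$\xi_j\le\max_{i<j}\xi_i+O(L^{2/3}r^{-j/3}).$$
This is the second part of (9), with $C_2$ the implied constant.

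By (12) and (13), the twins' pointers before their silences are at most $e_{j-p}+d_j/2+O(u_j)$. By (10), $d_j/2\le\frac34d_{j-p+1}$ and $u_j=O(L^{-1/3}d_{j-p+1})$. For large $L$, these pointers therefore stay strictly below (11). The provisional run thus serves the leader in every slot, and the induction is complete.

*Step 3: all colors together.* Let $e_j$ and $e'_j$ refer to two colors. By (9) and (10), for $j\ge0$ and large $L$,
$$|e_j-e'_j|=O(L^{2/3}r^j)<(1-\eta)Lr^{j+1}\le d_{j+1}.$$
No color finishes visit $j+1$ before every color has finished visit $j$. So in any slot there is a $J\ge1$ such that each color is in visit $J$ or $J+1$. This gives (a).

Put $d=(1-\eta)Lr^{J-p}$. By (10), in every color the visits $J-p,\dots,J+1$ have lengths between $d$ and
$$\frac{(1+\eta)^2}{1-\eta}\,d\le\Big(1+\frac1{2m}\Big)d.$$
Lemma 6 with $\tau=hd$ gives (b). By Lemma 5 and induction over slots, CIMA$(f)$ follows this trajectory forever. ∎

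## Appendix F

*Derivation of the upper bound in Theorem 2(i).* Constants $C$ depend only on $\alpha$ and $\rho$, and we omit the time index. For $K\ge1$, let
$$V=\sum_n(B^n)^\alpha(Q^n+K),\qquad \Delta(b)=(b+1)^\alpha-b^\alpha.$$
Checking the three cases of (2) shows that the increment of $V$ is at most
$$\sum_n\Big[(B^n+1)^\alpha A^n+\Delta(B^n)Q^n+K\big(\Delta(B^n)+1\big)\Big]-W. \tag{14}$$

*Case $\alpha\ge1$.* Take $K=1$ and $\epsilon=1-(1+\alpha)\rho$. We have
$$(b+1)^\alpha+b\Delta(b)=(b+1)^{1+\alpha}-b^{1+\alpha}\le(1+\alpha)\big(b^\alpha+\Delta(b)\big),$$
and $\Delta(B^n)\le C(1+W^{1-1/\alpha})$. By (3), (1) and Young's inequality, the drift given the past feedback is at most
$$-\epsilon W+CN(1+W^{1-1/\alpha})\le-\frac\epsilon2W+CN^\alpha.$$
Thus $\langle W\rangle\le CN^\alpha$. Since $B^n\le W^{1/\alpha}$, (3) and Jensen's inequality give
$$\langle Q^{tot}\rangle\le\lambda^{tot}\langle W\rangle^{1/\alpha}\le C\lambda^{tot}N.$$

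*Case $\alpha<1$.* Choose $\delta\in(0,1]$ with $\epsilon:=1-(1+\alpha+\alpha\delta)\rho>0$, and take $K=9/\epsilon$. Put
$$Z^n=\max\big(0,\ Q^n-(1+\delta)\lambda^nB^n\big),\qquad \Xi=N+\sum_nZ^n.$$
Let $\vartheta>0$ solve $e^\vartheta-1=(1+\delta)\vartheta$. By Lemma 1,
$$\mathbf E\exp\big(\vartheta[Q^n-(1+\delta)\lambda^nB^n]\big)\le1.$$
So $\mathbf P(Z^n>z)\le e^{-\vartheta z}$, and Minkowski's inequality gives $\mathbf E[\Xi^{2+1/\alpha}]\le CN^{2+1/\alpha}$ in every slot.

Since $\Delta(b)\le1$ and $b\Delta(b)\le\alpha b^\alpha$, (1) shows that (14) is at most
$$X=\sum_n(B^n)^\alpha A^n-\big(1-\alpha(1+\delta)\rho\big)W+3K\Xi.$$
Condition on the present queues and bounds. The first sum has mean at most $\rho W$ and variance at most $W^2$. Hence $X$ has mean at most $-\epsilon W+3K\Xi$ and second moment at most $9W^2+27K^2\Xi^2$.

The next value of $V$ lies in $[0,V+X]$. Also $V\ge KW$, so $9W^2\le\epsilon VW$. The conditional drift of $V^2$ is therefore at most
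$$-\epsilon VW+6KV\Xi+27K^2\Xi^2.$$
If $W>12K\Xi/\epsilon$, the middle term is at most $\epsilon VW/2$. Otherwise, using $Q^n\le2\lambda^nB^n+Z^n$ and (1),
$$V\le2W^{1+1/\alpha}+KW\Xi\le C\,\Xi^{1+1/\alpha}.$$
In both cases the drift of $V^2$ is at most $-\epsilon VW/2+C\,\Xi^{2+1/\alpha}$. Consequently $\langle VW\rangle\le CN^{2+1/\alpha}$.

A user with $B^n>N^{1/\alpha}$ has $W\ge(B^n)^\alpha>N$. All such users together therefore hold at most $VW/N^2$ packets. By (3), the remaining users hold at most $\lambda^{tot}N^{1/\alpha}$ packets in expectation. Thus
$$\langle Q^{tot}\rangle\le(\lambda^{tot}+C)N^{1/\alpha},$$
and $\lambda^{tot}\ge\rho$ gives the delay bound. ∎
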